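\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\tp}{\mathrm{top}}
\newcommand{\cp}{\mathrm{cap}}
\newcommand{\val}{\mathrm{val}}

\begin{document}
\title{Submodular Persuasion in a Forest: When Does Depth Matter?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sender persuades binary-action receivers who form a rooted forest, and each receiver sees the messages sent to his descendants. The sender's utility is a monotone submodular function of the set of adopters, given by a value oracle. For two states and depth $h$, the best known approximation ratio was $(1-1/e)/(h+1)$. We remove the dependence on the depth: in the same model, a randomized polynomial-time algorithm achieves the ratio $1/20$ on every rooted forest.

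Three further results mark the limits of this guarantee. First, the ratio $1-1/e$ of private persuasion is out of reach: already at depth $2$, polynomially many value queries cannot beat $1-e^{-8/9}<0.589$. Second, the direction in which information flows matters. If each receiver sees the messages of his ancestors instead, the tight ratio for fixed depth $h$ is $\Theta(1/\sqrt h)$, up to an arbitrarily small additive error. Third, with $d$ states we achieve the ratio $\Omega(1/(d\log d))$ on every rooted forest, whereas approximating the optimal value within a factor of $d^{1-\eps}$ is NP-hard even on a chain.
\end{abstract}

\section{Introduction}

A report that reaches an employee usually reaches the employee's supervisors too. This limits how far an outside party can tailor its messages to the members of an organization. We ask whether designing such messages becomes harder as the organization gains more tiers.

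\paragraph{A leading example.} A vendor runs product trials for the managers of several firms. Each manager decides whether his unit buys, after reading his own trial and those of everyone below him. The units serve overlapping markets, so additional sales have diminishing returns.

\paragraph{The model.} We use the model of Zabarnyi~\cite{Z}. There are two states, and each receiver adopts when he is confident enough that the state is good. The receivers are the vertices of a rooted forest of depth $h$. The sender commits to a signaling scheme so as to maximize a monotone submodular function of the set of adopters. A forest without edges is private persuasion, where the best polynomial-time ratio is $1-1/e$ unless $P=NP$~\cite{BB,DX}.

\paragraph{The focus.} Zabarnyi obtains the ratio $(1-1/e)/(h+1)$ by treating one random tier as a private instance, and leaves the tight ratio open. \textbf{Must the approximation ratio deteriorate with the depth?} His analysis compares the scheme with the optimum of private persuasion. Against that benchmark, the loss of $h+1$ cannot be avoided.

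\begin{example}\label{ex}
Take a chain in which the receiver at depth $i=0,\ldots,h$ adopts when his likelihood ratio in favor of the good state is at least $L^i$. Let him contribute $L^i$ to an additive utility. Private signals earn $h+1$ in the bad state. In the chain, let $E_i$ be the event that the deepest adopter has depth $i$. That receiver knows whether $E_i$ occurs, so $E_i$ is at least $L^i$ times as likely in the good state as in the bad one. The events are disjoint, so the sender earns at most $L/(L-1)$ in the bad state. For large $L$ and a small enough prior on the good state, the two optima differ by a factor close to $h+1$.
\end{example}

\paragraph{Overview of results.} Our main result is that the depth need not affect the ratio. A randomized polynomial-time algorithm obtains $1/20$ of the optimum on every rooted forest (Theorem~\ref{thm:main}). The guarantee is purely multiplicative, and the receivers best-respond exactly.

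The hierarchy does have a computational price. On forests of depth $2$, beating the ratio $1-e^{-8/9}\approx0.589$ by a constant takes $2^{\Omega(\sqrt n)}$ value queries (Theorem~\ref{thm:two}). So the best ratio is a constant strictly between $0$ and the private ratio $1-1/e\approx0.632$. We do not determine its exact value.

A tree shape alone does not explain the main result. In a \emph{reversed} forest, each receiver sees the messages of his ancestors, as with announcements made to a firm, a division and a team. Here polynomially many queries cannot beat $2/\sqrt h$ (Theorem~\ref{thm:revhard}), so general hierarchies admit no constant ratio. We match this bound up to a constant factor and an arbitrarily small additive error, in time that is polynomial for fixed $h$ (Theorem~\ref{thm:revalg}).

Finally, with $d$ states and arbitrary binary-action preferences, we achieve $\Omega(1/(d\log d))$ on every rooted forest. The exponent of $d$ is optimal, in that approximating the optimal value within $d^{1-\eps}$ is NP-hard (Theorem~\ref{thm:states}).

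\paragraph{Our methodology.} The main algorithm works with \emph{layouts}: families of connected groups of receivers, in which higher groups are more skeptical. Any list of layouts can be run simultaneously through a system of independent false alarms, so the list can be chosen greedily. Each layout is found by a dynamic program. The central step is to show that the table of this program bounds the value of \emph{every} signaling scheme. We read the table as the capacities of a flow, and apply a martingale argument along that flow. This bound replaces the private benchmark of Example~\ref{ex}.

\subsection{Related Work}

Bayesian persuasion is due to Kamenica and Gentzkow~\cite{KG}, and the private binary-action model to Arieli and Babichenko~\cite{AB}. Its submodular case was settled by Babichenko and Barman~\cite{BB} and by Dughmi and Xu~\cite{DX}. The latter also rule out constant ratios for public persuasion with many states, and our many-state reduction adapts their construction.

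Brooks, Frankel and Kamenica~\cite{BFK} characterize the marginal belief distributions that a forest can support. Babichenko, Talgam-Cohen, Xu and Zabarnyi~\cite{BTXZ} deduce an additive FPTAS for additive utilities and a constant number of states. Marginals do not determine a submodular objective. For that case, the only earlier guarantee on forests that we know of is the one in~\cite{Z}. Haghtalab, Qiao and Yang~\cite{HQY} study signals that leak in ways unknown to the sender, and measure the loss against private persuasion.

Several of our tools come from combinatorial optimization. The outer loop follows the continuous greedy method~\cite{CCPV}. Lemma~\ref{lem:price} and Theorem~\ref{thm:revalg} either round a fractional point or obtain a linear inequality from it. This round-or-cut approach is used for submodular objectives by Buchbinder, Naor and Wajc~\cite{BNW} and by Rohwedder and Zenklusen~\cite{RZ}. Top-down rounding on trees, and losses that accumulate with depth, are familiar from the group Steiner problem~\cite{GKR,HK}. Our query lower bounds hide a partition inside a smoothed function, following~\cite{MSV,V}.

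\subsection{Paper Outline}

Section~\ref{sec:pre} fixes notation, and Section~\ref{sec:main} proves the main result. Section~\ref{sec:two} separates forests from private persuasion. Sections~\ref{sec:rev} and~\ref{sec:states} treat reversed forests and many states, and Section~\ref{sec:end} lists open questions.

\section{Preliminaries}\label{sec:pre}

The receivers $N=[n]$ are the vertices of a rooted forest. Roots have depth $0$, and $h$ is the largest depth. Let $D_j$ consist of $j$ and his descendants, and let $U_j$ consist of $j$ and his ancestors. The state $\omega\in\Omega$ has prior probability $\mu_\omega>0$. Receiver $j$ gains $v_j(\omega)$ by adopting rather than rejecting.

\paragraph{Signaling schemes.} A scheme specifies a distribution $P_\omega$ over message profiles for each state. We write $\E_\omega$ for the corresponding expectation. The observation $\sigma_j$ of receiver $j$ consists of the messages sent to $O_j$. Here $O_j=D_j$, except in Section~\ref{sec:rev}, where $O_j=U_j$. He adopts iff $\sum_\omega\mu_\omega v_j(\omega)P_\omega(\sigma_j)\ge0$. Let $S$ be the set of adopters. Since $S\cap O_j$ is a function of $\sigma_j$,
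\begin{equation}\label{eq:obey}
\sum_\omega\mu_\omega v_j(\omega)\,P_\omega(S\cap O_j=Q)\ge0\qquad\text{whenever }j\in Q\subseteq O_j.
\end{equation}
Conversely, if the sender recommends adoption to a random set that satisfies~\eqref{eq:obey}, then all its members adopt. We may therefore assume that message sets are finite.

\paragraph{The sender's utility.} The utility $u:2^N\to\mathbb R_{\ge0}$ is monotone and submodular. We normalize $u(\emptyset)=0$ and write $u(B\mid R)=u(B\cup R)-u(R)$. The \emph{value} of a scheme is $\sum_\omega\mu_\omega\E_\omega u(S)$, and $V^*$ is the optimal value. We use the standard fact that $u$ is \emph{fractionally subadditive}: if sets $X_i$ with weights $c_i\ge0$ cover each element of $X$ with total weight at least $1$, then $u(X)\le\sum_ic_iu(X_i)$.

\paragraph{The binary model.} In the model of~\cite{Z}, $\Omega=\{0,1\}$ and $v_j(0)<0\le v_j(1)$. Define the \emph{threshold} $\theta_j=\mu_0|v_j(0)|/(\mu_1v_j(1))\in(0,\infty]$. Then $j$ adopts iff $P_1(\sigma_j)\ge\theta_jP_0(\sigma_j)$, where $\infty\cdot0=0$. Any thresholds can be combined with any prior. Let $V_0^*$ be the maximum of $\E_0u(S)$ over all schemes.

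\paragraph{Computation.} Algorithms access $u$ through value queries. They output a procedure that samples the messages given the state, without further queries. Inputs and oracle answers are rational, and running times are polynomial in their encoding length. \emph{With high probability} means that the failure probability can be made $2^{-k}$ at a cost polynomial in $k$. For a vector $x$ and a set $B$, we write $x(B)=\sum_{j\in B}x_j$.

\section{Approximate Tractability at Every Depth}\label{sec:main}

\begin{theorem}\label{thm:main}
In the binary model with a monotone submodular utility, there is a randomized polynomial-time algorithm that, on every rooted forest, outputs with high probability a scheme of value at least $V^*/20$.
\end{theorem}

Full revelation is optimal in state $1$, so the work lies in approximating $V_0^*$.

\subsection{Layouts and False Alarms}

Fix $\delta=10^{-3}$ and let $b_\ell=\delta\,3^{\ell-1}$ for $\ell\ge0$. Group the receivers by threshold:
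\[
N_0=\{j:\theta_j<\delta\},\qquad N_\ell=\{j:b_\ell\le\theta_j<b_{\ell+1}\}\quad(\ell=1,\ldots,m).
\]
Here $m$ is large enough to cover all finite thresholds, and it is polynomial in the input length. Put
\[
w_\ell=\frac1{b_{\ell+1}}-\frac1{b_{\ell+2}}=\frac2{9b_\ell},\qquad\text{so that}\qquad\sum_{i\ge\ell}w_i=\frac1{b_{\ell+1}}\quad\text{and}\quad(b_\ell-b_{\ell-1})\,w_\ell=\frac4{27}.
\]

A \emph{block} is a nonempty connected set $B$ of vertices, and $\tp(B)$ is its highest vertex. A \emph{layout} $\cL$ is a family of disjoint blocks with \emph{levels} $\ell(B)\in[m]$, such that $\ell(B)>\ell(B')$ whenever a vertex of $B$ is an ancestor of a vertex of another block $B'$. For a set function $g$, the \emph{worth} of $\cL$ is
\[
W_g(\cL)=\sum_{B\in\cL}w_{\ell(B)}\,g(B\cap N_{\ell(B)}).
\]

\begin{lemma}\label{lem:alarm}
Let $\cL_1,\ldots,\cL_T$ be layouts, with $T\ge1/\delta$. Let each block $B$ of each layout \emph{fire} independently with probability $(1-\delta)w_{\ell(B)}/T$. Let $R$ be the union of $N_0$ and the sets $B\cap N_{\ell(B)}$ over the fired blocks. There is an efficiently samplable scheme under which, in state $0$, all of $R$ adopts.
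\end{lemma}

A fired block of $\cL_t$ sounds alarm $t$ throughout the subtree of its top. In state $1$, the sender usually sounds one more alarm everywhere. An alarm that a receiver rarely hears by chance is then strong evidence for state $1$.

\begin{proof}
Fire the blocks independently of the state. Let $X_j$ be the set of indices $t$ such that a fired block of $\cL_t$ has its top in $U_j$. In state $0$, send $X_j$ to each $j$. In state $1$, do the same with probability $\delta$. Otherwise, draw one uniform $t^*\in[T]$ and send $X_j\cup\{t^*\}$ to each $j$.

The messages to the descendants of $j$ are determined by his own message and by the blocks whose tops are strictly below him. Those blocks fire independently of the state and of his message. So his own message determines his likelihood ratio.

The events $t\in X_j$ are independent. Let $x_t$ be their probabilities, and let $X$ be a value of $X_j$ with positive probability. For $t\in X$ we have $\Pr[X_j\cup\{t\}=X]=\Pr[X_j=X]/x_t$. Hence the likelihood ratio of the message $X$ is
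\begin{equation}\label{eq:lr}
\delta+\frac{1-\delta}{T}\sum_{t\in X}\frac1{x_t}.
\end{equation}
In particular, all of $N_0$ adopts. Now let $j\in B\cap N_\ell$, where $B\in\cL_t$ has level $\ell$ and has fired. Then $t\in X_j$. The blocks of $\cL_t$ with tops in $U_j$ have distinct levels, all at least $\ell$. Thus $x_t\le(1-\delta)/(Tb_{\ell+1})$, and~\eqref{eq:lr} is at least $b_{\ell+1}>\theta_j$.
\end{proof}

\subsection{Finding a Good Layout}

The following key lemma says that one layout competes with all signaling schemes.

\begin{lemma}\label{lem:key}
Given a value oracle for a monotone subadditive function $g$ with $g(\emptyset)=0$, one can compute in polynomial time a layout $\cL$ such that every scheme satisfies
\[
W_g(\cL)\ge0.0544\;\E_0\,g(S\setminus N_0).
\]
\end{lemma}

A dynamic program for layouts would like to choose a block that maximizes its worth minus the worth it displaces. We do not solve that problem. Instead, we let the program pay for a rooted subtree, leave its upper part unused, and count the remaining pieces as separate blocks.

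Formally, fix a vertex $a$, prices $\pi\in\mathbb Q_{\ge0}^{D_a}$, and a monotone subadditive function $\varphi$ with $\varphi(\emptyset)=0$. A \emph{candidate} is a pair $(H,A)$, where $H$ is empty or a block with top $a$, and $A\subseteq H$ is a set of pairwise incomparable vertices. Its \emph{profit} is $\sum_{c\in A}\varphi(H\cap D_c)-\pi(H)$.

\begin{lemma}\label{lem:price}
One can compute in polynomial time a candidate whose profit is nonnegative and is at least $\varphi(B)/2.72-\pi(B)$ for every block $B$ with top $a$.
\end{lemma}

The proof is in Appendix~\ref{app:price}. The lemma loses nothing on the price term, which is why the losses do not compound in the dynamic program.

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Let $\varphi_\ell(B)=w_\ell\,g(B\cap N_\ell)$. Throughout, $\sum_c$ ranges over the children of $j$.

\paragraph{Step 1: The dynamic program.} For each $\ell=0,\ldots,m$ and each $j$, we construct a layout $\cL_\ell(j)$ inside $D_j$ with levels at most $\ell$. Denote its worth by $W_\ell(j)$, and define
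\[
\pi_\ell(j)=W_\ell(j)-\sum_cW_\ell(c),\qquad\Delta_\ell(j)=W_\ell(j)-W_{\ell-1}(j).
\]
The layouts $\cL_0(j)$ are empty. For $\ell\ge1$, proceed from the leaves upward, and let $\cL_\ell(j)$ be the better of two layouts:
\begin{enumerate}
\item The union of the layouts $\cL_\ell(c)$ over the children of $j$.
\item The layout built from the candidate $(H,A)$ that Lemma~\ref{lem:price} returns for $j$, $\pi_{\ell-1}$ and $\varphi_\ell$. It consists of the blocks $H\cap D_i$ for $i\in A$, at level $\ell$, together with $\cL_{\ell-1}(i)$ for each maximal subtree $D_i$ of $D_j\setminus H$.
\end{enumerate}
Since $W_{\ell-1}(i)=\pi_{\ell-1}(D_i)$ for all $i$, the worth of the second layout is $W_{\ell-1}(j)$ plus the profit of $(H,A)$. The first option gives $\pi_\ell\ge0$. The second gives $\Delta_\ell\ge0$ and
\begin{equation}\label{eq:cert}
\varphi_\ell(B)/2.72\le\Delta_\ell(\tp(B))+\pi_{\ell-1}(B)\qquad\text{for every block }B.
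\end{equation}
We output the union $\cL$ of the layouts $\cL_m(a)$ over all roots $a$.

\paragraph{Step 2: Charging the adopters to a flow.} Fix a scheme and a level $\ell\ge1$, and let $X=S\cap N_\ell$. By the definitions, the \emph{capacity} of $j$ can be written in two ways:
\[
\cp_j:=\Delta_\ell(j)+\pi_{\ell-1}(j)=\pi_\ell(j)+\sum_c\Delta_\ell(c).
\]
We send a random flow toward the roots. Each member of $X$ fills the flow up to his capacity, and each vertex $j$ absorbs up to $\pi_{\ell-1}(j)$ units. Formally, from the leaves upward, set
\[
e_j=\sum_cr_c,\qquad y_j=\I_{j\in X}\,(\cp_j-e_j),\qquad r_j=\bigl(e_j+y_j-\pi_{\ell-1}(j)\bigr)^+.
\]
By induction, $0\le r_j\le\Delta_\ell(j)$ and $e_j\le\cp_j$, so $y_j\ge0$. All three quantities depend only on $X\cap D_j$, and so they are functions of $\sigma_j$.

Going downward, mark $j$ if $j\in X$, or if his parent is marked and $e_j\ge\pi_{\ell-1}(j)$. Let $B$ be a connected component of the marked set. Its top is in $X$, so $r_{\tp(B)}=\Delta_\ell(\tp(B))$. Each $j\in B$ satisfies $r_j=e_j+y_j-\pi_{\ell-1}(j)$, and each unmarked child $c$ of such a $j$ has $r_c=0$. Summing over $B$ gives $y(B)=\Delta_\ell(\tp(B))+\pi_{\ell-1}(B)$. The components cover $X$, so~\eqref{eq:cert}, subadditivity and monotonicity give
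\begin{equation}\label{eq:flow}
w_\ell\,g(S\cap N_\ell)/2.72\le y(N).
\end{equation}

\paragraph{Step 3: Bounding the expected flow.} Let $\bar P=(P_0+P_1)/2$, with expectation $\bar\E$. Define
\[
Y_j^\omega=\frac{P_\omega(\sigma_j)}{\bar P(\sigma_j)},\qquad C_j^i=\bigl(Y_j^1-b_iY_j^0\bigr)^+\quad(i=0,\ldots,m).
\]
Note that $\bar\E C_j^i\le1$. If $c$ is a child of $j$, then $\sigma_c$ is a function of $\sigma_j$, so $\bar\E[Y_j^\omega\mid\sigma_c]=Y_c^\omega$. By Jensen's inequality, $C_c^i\le\bar\E[C_j^i\mid\sigma_c]$.

Let $\Gamma_j=C_j^{\ell-1}-C_j^\ell\ge0$. Our potential, modeled on the proof of Doob's maximal inequality, is
\[
\Phi_j=r_jC_j^{\ell-1}+(\Delta_\ell(j)-r_j)\,C_j^\ell=\Delta_\ell(j)\,C_j^\ell+r_j\Gamma_j.
\]
The coefficients $r_c$ and $\Delta_\ell(c)-r_c$ are nonnegative functions of $\sigma_c$. Therefore
\[
\sum_c\bar\E\Phi_c\le\bar\E\bigl[(\cp_j-\pi_\ell(j))\,C_j^\ell+e_j\Gamma_j\bigr].
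\]
Also, $e_j+y_j\le r_j+\pi_{\ell-1}(j)$, so pointwise
\[
\cp_j\,C_j^\ell+(e_j+y_j)\Gamma_j\le\Phi_j+\pi_{\ell-1}(j)\,C_j^{\ell-1}.
\]
If $y_j>0$, then $j$ adopts and $\theta_j\ge b_\ell$. In that case $Y_j^1\ge b_\ell Y_j^0$, and so $\Gamma_j=(b_\ell-b_{\ell-1})Y_j^0$. Combining these three facts,
\[
(b_\ell-b_{\ell-1})\,\E_0y_j=\bar\E[y_j\Gamma_j]\le\bar\E\Phi_j-\sum_c\bar\E\Phi_c+\pi_{\ell-1}(j)\,\bar\E C_j^{\ell-1}-\pi_\ell(j)\,\bar\E C_j^\ell.
\]

\paragraph{Step 4: Summing over vertices and levels.} Put $\Pi_i=\sum_j\pi_i(j)\,\bar\E C_j^i$, and sum the last inequality over $j$. The potentials cancel except at the roots, and each root $a$ has $\bar\E\Phi_a\le\Delta_\ell(a)$. Using~\eqref{eq:flow}, we get
\[
\frac4{27\cdot2.72}\,\E_0\,g(S\cap N_\ell)\le\sum_{a\text{ root}}\Delta_\ell(a)+\Pi_{\ell-1}-\Pi_\ell.
\]
Now sum over $\ell=1,\ldots,m$. Since $\Pi_0=0\le\Pi_m$, the right-hand sides add up to at most $W_g(\cL)$. A receiver with an infinite threshold never adopts in state $0$, so in that state $g(S\setminus N_0)\le\sum_{\ell\ge1}g(S\cap N_\ell)$. Finally, $4/(27\cdot2.72)>0.0544$.
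\end{proof}

\subsection{Choosing the Layouts Greedily}

\begin{proposition}\label{pro:zero}
In the setting of Theorem~\ref{thm:main}, a randomized polynomial-time algorithm outputs with high probability a scheme with $\E_0u(S)\ge V_0^*/19$.
\end{proposition}

\begin{proof}
Let $T=n/\delta^2$. We choose $\cL_1,\ldots,\cL_T$ in order and then apply Lemma~\ref{lem:alarm}. Let $R_t$ be the random set of that lemma when only the first $t$ layouts are counted, so $R_0=N_0$. Define $F_t=\E u(R_t)$ and $g_t(B)=\E\,u(B\mid R_{t-1})$.

Let $\hat g_t(B)$ be the average of $u(B\mid\cdot)$ over a fixed list of independent samples of $R_{t-1}$. This function is monotone and submodular. Set $\eta=10^{-8}/n$. Each term of the average lies in $[0,u(B)]$. By Hoeffding's inequality and a union bound, polynomially many samples ensure with high probability that $|\hat g_t(B)-g_t(B)|\le\eta\,u(B)$ for all $B$ and $t$. Assume that this holds. Let $\cL_t$ be the layout that Lemma~\ref{lem:key} returns for $\hat g_t$.

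For a scheme that attains $V_0^*$, we have $\E_0g_t(S\setminus N_0)=\E_0g_t(S)\ge V_0^*-F_{t-1}$. Hence
\[
W_{\hat g_t}(\cL_t)\ge0.0544\bigl((1-\eta)V_0^*-F_{t-1}\bigr).
\]
A public message that is sent always in state $1$, and with probability $\delta w_\ell$ in state $0$, persuades all of $N_\ell$. So $w_\ell u(N_\ell)\le V_0^*/\delta$. A layout has at most $n$ blocks, and therefore $|W_{\hat g_t}(\cL_t)-W_{g_t}(\cL_t)|\le10^{-5}V_0^*$. It follows that
\[
W_{g_t}(\cL_t)\ge0.0544\,(0.999\,V_0^*-F_{t-1}).
\]
The firing probabilities in $\cL_t$ sum to at most $n/(\delta T)=\delta$. So $B$ is the only fired block of $\cL_t$ with probability at least $(1-\delta)^2w_{\ell(B)}/T$. Since also $W_{g_t}\ge0$, we obtain
\[
F_t-F_{t-1}\ge\frac{(1-\delta)^2}T\,W_{g_t}(\cL_t)\ge\frac{0.0542}T\,(0.999\,V_0^*-F_{t-1}).
\]
Iterating gives $F_T\ge0.999\,(1-e^{-0.0542})\,V_0^*\ge0.0527\,V_0^*\ge V_0^*/19$.
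\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Toss a public coin. With probability $1/20$ reveal the state, and otherwise use the scheme of Proposition~\ref{pro:zero}. The value is at least $(\mu_1u(N)+\mu_0V_0^*)/20\ge V^*/20$.
\end{proof}

\section{Hardness of Matching Private Persuasion}\label{sec:two}

\begin{theorem}\label{thm:two}
Fix $\alpha>1-e^{-8/9}$. Suppose that a randomized algorithm achieves expected value at least $\alpha V^*$ in the binary model, for all monotone submodular utilities and all rooted forests of depth $2$. Then it makes $2^{\Omega(\sqrt n)}$ value queries in the worst case.
\end{theorem}

Both of our query lower bounds rest on the following observation. Fix the forest, the prior and the thresholds. Let $\bar u$ be a fixed utility and $u$ a random one, both with values in $[0,1]$. Suppose that $\Pr[u(S)\ne\bar u(S)]\le\xi$ for each fixed $S$. Then an algorithm that makes $M$ queries to $u$ has expected value at most
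\begin{equation}\label{eq:hide}
V^*(\bar u)+(M+1)\xi.
\end{equation}
Indeed, fix its coins. Except with probability $M\xi$, it outputs the same scheme as it does on $\bar u$. The adopters under that scheme are independent of $u$, so its expected value under $u$ is at most $V^*(\bar u)+\xi$.\footnote{The utilities below take irrational values. To make them rational, add $\zeta|S|(2n-|S|)$ for a tiny rational $\zeta>0$, and round to the nearest multiple of $\zeta/4$. This preserves monotonicity, submodularity and every equality $u(S)=\bar u(S)$.}

Fix a small $\eps>0$ and an integer $q\ge2\ln(1/\eps)/\eps$. Let $\psi(x)=e^{-x}$ for $0\le x\le\eps$, and $\psi(x)=e^{-\eps}(1+\eps-x)^+$ for $x>\eps$. For \emph{loads} $x\in\mathbb R_{\ge0}^I$ and a coloring $\chi:I\to[q]$, define
\[
F(x)=\min\bigl\{1-\eps,\;1-e^{-x(I)}\bigr\},\qquad F_\chi(x)=\min\Bigl\{1-\eps,\;1-\prod_{c=1}^q\psi\bigl(x(\chi^{-1}(c))\bigr)\Bigr\}.
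\]

\begin{lemma}\label{lem:gadget}
\emph{(a)} If each load is a monotone submodular function of $S$, then so are $F$ and $F_\chi$.
\emph{(b)} For each color $c$, we have $F_\chi(x)\ge\min\{1,x(\chi^{-1}(c))\}-\eps$.
\emph{(c)} If $x\in[0,\beta]^I$ is fixed and $\chi$ is uniformly random, then $\Pr[F_\chi(x)\ne F(x)]\le q\exp\bigl(-\eps^2/(2\beta\ln(1/\eps))\bigr)$.
\end{lemma}

\begin{proof}
(a) A convex nonincreasing function of a monotone submodular function is nonincreasing and supermodular. Products of nonnegative functions preserve this pair of properties. Truncation at a constant preserves monotone submodularity.

(b) The function $\psi$ is nonincreasing and at most $1$, and $\psi(x)\le1+\eps-x$ on $[0,1]$.

(c) If $x(I)\ge\ln(1/\eps)$, then both functions equal $1-\eps$, because $\psi(x)\le e^{-x}$. Otherwise each color has expected load at most $\eps/2$. The functions agree unless some color has load above $\eps$, and Hoeffding's inequality gives the bound.
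\end{proof}

The construction hides two choices, one inside the other: which trees to target together, and which half of the leaves to target within a tree.

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Let $k$ be large.

\paragraph{Step 1: The instance.} There are $k$ trees. Each has a root and $2k$ \emph{legs}, indexed by $[2k]$. A leg consists of a child of the root, called a \emph{middle}, and one leaf below him. So $n=k(4k+1)$. Roots and leaves have threshold $q^2$, middles have threshold $q-1$, and $\mu_1=\eps$.

Draw a $k$-element set $J\subset[2k]$, a coloring $\chi$ of the trees with $q^2$ colors, and a coloring $\chi'$ of the middles with $q$ colors, all uniformly and independently. For a tree $\tau$, let $x'$ and $x''$ be the fractions of leaves that belong to $S$ among its legs in $J$ and outside $J$, respectively. Put $x=(x'+x'')/2$ and
\[
\bar\varphi_\tau=1-(1-x)^2,\qquad\varphi_\tau=\bar\varphi_\tau+\bigl((x'-x-\eps)^+\bigr)^2.
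\]
The partial derivatives of $\varphi_\tau$ in $x'$ and $x''$ are $\max\{1-x,1-x''-\eps\}$ and $\min\{1-x,1-x'+\eps\}$. They are nonnegative and nonincreasing in both variables. So $\varphi_\tau$ is monotone submodular, as is $\bar\varphi_\tau$. Let $r_\tau$ be the root of $\tau$, let $a$ range over the middles, and define
\[
u(S)=\tfrac39F_\chi\Bigl(\bigl(\tfrac{q^2}k\I_{r_\tau\in S}\bigr)_\tau\Bigr)+\tfrac29F_{\chi'}\Bigl(\bigl(\tfrac q{k^2}\I_{a\in S}\bigr)_a\Bigr)+\tfrac49F_\chi\Bigl(\bigl(\tfrac{q^2}k\varphi_\tau\bigr)_\tau\Bigr).
\]
Define $\bar u$ in the same way, using $F$ and $\bar\varphi_\tau$. For fixed $S$ and $\tau$, Hoeffding's inequality for sampling without replacement gives $\Pr[x'-x>\eps]\le e^{-2k\eps^2}$. With Lemma~\ref{lem:gadget}(c), this allows us to take $\xi=e^{-\Omega(k)}$.

\paragraph{Step 2: The optimum under $u$.} Call a receiver \emph{targeted} if he is a root, the leaf of a leg in $J$, or the middle of a leg outside $J$. In state $1$, recommend adoption to all targeted receivers. In state $0$, draw uniform colors $c$ and $c'$. Recommend adoption to the targeted receivers in trees of color $c$, and to the targeted middles of color $c'$.

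A receiver who gets a recommendation sees exactly what he sees in state $1$. In state $0$, this has probability $q^{-2}$ for a root or a leaf, and at most $q^{-1}+q^{-2}\le1/(q-1)$ for a middle. So the recommendations are followed.

With probability $1-o(1)$, each color has at least $1-\eps$ times its expected number of trees or targeted middles. A tree of color $c$ has $\varphi_\tau\ge\frac34+(\frac12-\eps)^2\ge1-\eps$. Lemma~\ref{lem:gadget}(b) then gives $u(S)\ge1-3\eps$ in state $0$, so $V^*(u)\ge1-4\eps$.

\paragraph{Step 3: The optimum under $\bar u$.} Fix any scheme. By Jensen's inequality, $\E_0\bar u(S)\le1-e^{-\Lambda}$, where $\Lambda$ is the average over the trees of
\[
\tfrac19\,\E_0\bigl[3q^2\,\I_{r_\tau\in S}+4q\,z_\tau+4q^2\,\bar\varphi_\tau\bigr]
\]
and $z_\tau$ is the fraction of the middles of $\tau$ that adopt. We have $3+4\bar\varphi_\tau\le4(x+1)$ and $4\bar\varphi_\tau\le8x$. So $3\,\I_{r_\tau\in S}+4\bar\varphi_\tau$ is at most $4$ times the average of $\I_{b\in S}+\I_{b\in S\text{ or }r_\tau\in S}$ over the leaves $b$ of $\tau$. Hence $\Lambda$ is at most $4/9$ times the average, over all root--middle--leaf paths $(r,a,b)$, of
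\begin{equation}\label{eq:leg}
q^2P_0(b\in S\text{ or }r\in S)+q^2P_0(b\in S)+qP_0(a\in S).
\end{equation}
If an event $E$ is determined by $\sigma_j$ and implies $j\in S$, then $\theta_jP_0(E)\le P_1(E)$. Applying this to the disjoint events $\{b\in S\}$ and $\{r\in S,b\notin S\}$ bounds the first term of~\eqref{eq:leg} by $1$. Applying it to $\{b\in S\}$ and $\{a\in S,b\notin S\}$ gives
\[
q^2P_0(b\in S)+(q-1)P_0(a\in S,b\notin S)\le1.
\]
So the other two terms sum to at most $1+\frac1{q-1}+\frac1q$. State $1$ contributes at most $\eps$, and thus $V^*(\bar u)\le1-e^{-8/9}+O(\eps)$. For small enough $\eps$, the theorem follows from~\eqref{eq:hide} and Step~2.
\end{proof}

\section{The Tight Order for Reversed Forests}\label{sec:rev}

In this section, receiver $j$ observes the messages sent to $U_j$. So a root is the least informed receiver in his tree. We assume $h\ge1$.

\subsection{Hardness of the Reversed Case}

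\begin{theorem}\label{thm:revhard}
Fix $h$ and $\alpha>2/\sqrt h$. Suppose that a randomized algorithm achieves expected value at least $\alpha V^*$ in the binary model, for all monotone submodular utilities and all reversed forests of depth $h$. Then it makes $2^{\Omega(n^{1/h})}$ value queries in the worst case.
\end{theorem}

Persuading a receiver now correlates all of his descendants. We hide a coloring at every vertex, so that the losses from these correlations accumulate.

\begin{proof}
Take $\eps$ and $q$ as in Section~\ref{sec:two}, and let $K$ be large.

\paragraph{Step 1: The instance.} Take the complete $K$-ary tree of depth $h$, with root $o$. A receiver at depth $i$ has threshold $q^i$, and $\mu_1=\eps$. Each internal vertex $j$ gets a uniformly random coloring $\chi_j$ of his children with $q$ colors. If $j$ has depth $i$, let $f_j^i=\I_{j\in S}$. If $j$ has depth less than $i$, let $f_j^i=F_{\chi_j}\bigl((\frac qKf_c^i)_c\bigr)$, where $c$ ranges over his children. Put $u=\frac1h\sum_{i=1}^hf_o^i$. Define $\bar f_j^i$ and $\bar u$ in the same way, using $F$. Apply Lemma~\ref{lem:gadget}(c) to the deterministic loads $\frac qK\bar f_c^i(S)$ and take a union bound over $i$ and $j$. This gives $\xi=e^{-\Omega(K)}$.

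\paragraph{Step 2: The optimum under $u$.} In state $1$, recommend adoption to everyone. In state $0$, recommend it to the root. For each recommended internal vertex, draw a uniform color and recommend adoption to his children of that color. A recommended receiver at depth $i$ has likelihood ratio $q^i$, so he adopts. With probability $1-o(1)$, all color classes have size at least $(1-\eps)K/q$. By Lemma~\ref{lem:gadget}(b), each tier then loses at most $2\eps$. So $V^*(u)\ge1-(2h+1)\eps$.

\paragraph{Step 3: The optimum under $\bar u$.} Fix any scheme and work in state $0$. Define
\[
y_j=\frac{P_1(\sigma_j)}{\theta_jP_0(\sigma_j)},\qquad s_j=\sum_{i=\mathrm{depth}(j)}^h\E_0[\bar f_j^i\mid\sigma_j].
\]
Receiver $j$ adopts iff $y_j\ge1$. For a child $c$ of $j$, we have $\E_0[y_c\mid\sigma_j]\le y_j/q$, since $\sigma_j$ is a function of $\sigma_c$. We show by induction that $s_j\le Cy_j$, where $C=2\sqrt h$. For a leaf, $s_j=\I_{y_j\ge1}\le y_j$.

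For an internal $j$ and $i>\mathrm{depth}(j)$, let $x_i=\frac qK\sum_c\E_0[\bar f_c^i\mid\sigma_j]$. The induction hypothesis gives $\sum_ix_i\le Cy_j$. Let $\gamma(x)=1-e^{-x}$. By concavity,
\[
s_j\le\I_{y_j\ge1}+\sum_i\gamma(x_i)\le\I_{y_j\ge1}+h\,\gamma(Cy_j/h).
\]
If $y_j<1$, this is at most $Cy_j$. If $y_j\ge1$, then concavity and the bound $\gamma(x)\le2x/(2+x)$ give
\[
s_j\le y_j\bigl(1+h\,\gamma(C/h)\bigr)\le y_j\Bigl(1+C-\frac{C^2}{2h+C}\Bigr)\le Cy_j,
\]
because $C^2=4h\ge2h+C$. Since $\E_0y_o\le1$, we get $V^*(\bar u)\le2/\sqrt h+\eps$. For small enough $\eps$, the theorem follows from~\eqref{eq:hide} and Step~2.
\end{proof}

\subsection{Approximate Tractability of the Reversed Case}

\begin{theorem}\label{thm:revalg}
Consider a reversed forest of depth $h$, any finite state space, and a monotone submodular utility. For every $\eps>0$, a randomized algorithm running in time polynomial in the input length, $2^h$ and $1/\eps$ achieves expected value at least
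\[
\frac{V^*}{6\lceil\sqrt h\,\rceil+2}-\eps\,u(N).
\]
\end{theorem}

The algorithm addresses about a $1/r$ fraction of the receivers. Ignoring the others costs a factor of order $r$. Correlation through the addressed ancestors costs a factor of order $h/r$. The point of the proof is that these two losses add rather than multiply.

\begin{proof}
Let $r=\lceil\sqrt h\,\rceil$, and fix a depth-first preorder of the forest.

\paragraph{Step 1: Plans and their rounding.} A \emph{plan} $z$ gives, for each $j$ and $\omega$, a distribution $z_{j,\omega}$ over sets $Q\subseteq U_j$. We require that its projection to the ancestors of $j$ be the distribution given for his parent, and that $\sum_\omega\mu_\omega v_j(\omega)z_{j,\omega}(Q)\ge0$ whenever $j\in Q$. Plans form an explicit polytope with at most $2^{h+1}n|\Omega|$ coordinates. By~\eqref{eq:obey}, the distributions of $S\cap U_j$ under an optimal scheme form a plan $z^*$.

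To round $z$, first draw a set $A$ of \emph{active} receivers from the top down, independently of the state, and announce it. A receiver is \emph{eligible} if fewer than $2r$ of his ancestors are active. An eligible receiver becomes active with probability $1/r$. By Markov's inequality, each receiver is eligible with probability at least $1/2$.

Next, in state $\omega$, draw the recommended set $R\subseteq A$ from the top down. An active $j$ joins $R$ with probability
\[
\Pr_{Q\sim z_{j,\omega}}\bigl[\,j\in Q\;\big|\;(Q\cap A)\setminus\{j\}=(R\cap U_j)\setminus\{j\}\,\bigr],
\]
which we take to be $0$ if the condition has probability $0$. By induction, given $A$ and $\omega$, the set $R\cap U_j$ is distributed as $Q\cap A$ for every $j$. Summing the constraints of the plan shows that all of $R$ adopts. Let $\val(z)=\sum_\omega\mu_\omega\E_\omega u(R)$.

\paragraph{Step 2: An affine upper bound.} Given $A$ and $\omega$, make the following independent runs of the procedure that draws $R$. Let $R_o$ be a run on the whole forest. For each $a\in A$ and $\tau\subseteq A\cap U_a$, let $R_{a,\tau}$ be a run on $D_a\setminus\{a\}$ that starts from $R\cap U_a=\tau$. For $Q\subseteq U_j$, define
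\begin{align*}
M_j(Q)&=R_o\;\cup\;\bigl((Q\cap A)\setminus\{j\}\bigr)\;\cup\bigcup_{a\in(A\cap U_j)\setminus\{j\}}R_{a,\,Q\cap A\cap U_a},\\
c_{j,\omega}(Q)&=\E\Bigl[\I_{j\in A}\;u\bigl(R_{j,Q\cap A}\mid M_j(Q)\bigr)+\I_{j\in Q,\ j\text{ eligible}}\;u\bigl(\{j\}\mid M_j(Q)\bigr)\Bigr],
\end{align*}
where the expectation is over $A$ and the runs. For a plan $y$, set
\[
\lambda_z(y)=\val(z)+\sum_{\omega,j,Q}\mu_\omega\,y_{j,\omega}(Q)\,c_{j,\omega}(Q).
\]
Fix a set $S$. Start with $R_o$ and scan the receivers in preorder. At $j$, add $j$ if he is eligible and belongs to $S$, and add $R_{j,S\cap A\cap U_j}$ if he is active. When $j$ is reached, the current set contains $M_j(S\cap U_j)$. By submodularity, the expected gain at $j$ is at most $c_{j,\omega}(S\cap U_j)$. The final set contains the eligible members of $S$. By fractional subadditivity, its expected utility is at least $u(S)/2$. Averaging over $\omega$ and $S$ under an optimal scheme gives
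\begin{equation}\label{eq:up}
\lambda_z(z^*)\ge V^*/2.
\end{equation}

\paragraph{Step 3: Evaluating the bound at $z$.} Fix $\omega$, $j$ and $A$. Given $\tau=(R\cap U_j)\setminus\{j\}$, the sets $R\cap D_j$ and $R\setminus D_j$ are independent. Partition the vertices outside $U_j\cup D_j$ according to their deepest ancestor $a$ in $A\cap U_j$, with one part for those who have none. Given $\tau$, the restrictions of $R$ to these parts are independent. Each is distributed as the restriction of the corresponding run $R_{a,\tau\cap U_a}$ or $R_o$. Hence $M_j(Q)$ contains a set $M'$ that is distributed as $R\setminus D_j$ given $\tau=(Q\cap A)\setminus\{j\}$. Given $Q$, this set is independent of $R_{j,Q\cap A}$.

Replacing $M_j(Q)$ by $M'$ can only increase $c_{j,\omega}(Q)$. Now draw $Q\sim z_{j,\omega}$. If $j\in A$, then $(Q\cap A,\,R_{j,Q\cap A},\,M')$ is distributed as the triple of restrictions of $R$ to $U_j$, $D_j\setminus\{j\}$ and $N\setminus D_j$. Moreover, the distribution of $(Q,M')$ depends on $A$ only through $A\setminus D_j$. Given $A\setminus D_j$, an eligible $j$ is active with probability $1/r$. Therefore
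\begin{equation}\label{eq:cj}
\sum_Qz_{j,\omega}(Q)\,c_{j,\omega}(Q)\le\E_\omega\Bigl[\I_{j\in A}\;u(R\cap D_j\mid R\setminus D_j)+r\,\I_{j\in R}\;u(\{j\}\mid R\setminus D_j)\Bigr].
\end{equation}
For $i\in R$, let $m_i$ be the marginal utility of $i$ over the members of $R$ that precede him in preorder. These marginals sum to $u(R)$. Since $D_j$ is an interval of the preorder that starts at $j$, submodularity bounds the two marginal utilities in~\eqref{eq:cj} by $\sum_{i\in R\cap D_j}m_i$ and $m_j$, respectively. Each $i\in R$ is eligible, so he lies in $D_j$ for at most $2r$ active receivers $j$. Summing over $j$ and $\omega$ gives
\begin{equation}\label{eq:down}
\lambda_z(z)\le(1+3r)\,\val(z).
\end{equation}

\paragraph{Step 4: Finding a good plan.} Run online gradient ascent~\cite{Zi} over the polytope of plans, with reward function $\lambda_{z_t}$ after the plan $z_t$ is played. One draw of $A$ and of the runs, for each state, gives an unbiased estimate of the gradient with entries in $[0,2u(N)]$. After $T$ rounds, the expected average regret against $z^*$ is at most $\poly(2^h,n,|\Omega|)\,u(N)/\sqrt T$. Choose $T$ to make this at most $\eps u(N)$. By~\eqref{eq:up}, the expected average of $\lambda_{z_t}(z_t)$ is at least $V^*/2-\eps u(N)$. By~\eqref{eq:down}, rounding $z_t$ for a uniformly random $t$ achieves the stated value.
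\end{proof}

\section{The Case of Many States}\label{sec:states}

We return to rooted forests in which receivers observe their descendants. We now allow $d\ge2$ states and arbitrary gains $v_j(\omega)$.

\begin{theorem}\label{thm:states}
\emph{(a)} For a monotone submodular utility and any rooted forest, a randomized polynomial-time algorithm outputs with high probability a scheme of value at least $V^*/(76\,d\ln(2d))$.
\emph{(b)} When $d$ is part of the input, it is NP-hard to approximate $V^*$ within a factor of $d^{1-\eps}$ for any fixed $\eps>0$, even on a single chain with $u(S)=|S|$.
\end{theorem}

For part (a), the sender announces a random pair of states that contains the true one, and then applies Proposition~\ref{pro:zero}. For part (b), beliefs along a long chain must be nearly constant most of the time, so the chain imitates public persuasion. The details are in Appendix~\ref{app:states}.

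\section{Conclusions and Future Work}\label{sec:end}

With two states and a monotone submodular utility, the best ratio is a constant when information flows toward the roots. When it flows toward the leaves, the best ratio at fixed depth is of order $1/\sqrt h$, up to a small additive error.

The constant in the first case lies between $1/20$ and $1-e^{-8/9}$, and finding it remains open. We also do not know whether Theorems~\ref{thm:two} and~\ref{thm:revhard} have NP-hardness counterparts for explicit coverage functions. For reversed forests, it would be good to remove the exponential dependence on $h$ from the running time. Finally, is the order $1/\sqrt h$ achievable on every hierarchy of depth $h$?

\begin{thebibliography}{99}\small
\bibitem{AB} I.~Arieli and Y.~Babichenko. Private Bayesian persuasion. \emph{Journal of Economic Theory} 182:185--217, 2019.
\bibitem{BB} Y.~Babichenko and S.~Barman. Computational aspects of private Bayesian persuasion. arXiv:1603.01444, 2016.
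\bibitem{BTXZ} Y.~Babichenko, I.~Talgam-Cohen, H.~Xu and K.~Zabarnyi. Multi-channel Bayesian persuasion. ITCS, 2022.
\bibitem{BFK} B.~Brooks, A.~Frankel and E.~Kamenica. Information hierarchies. \emph{Econometrica} 90(5):2187--2214, 2022.
\bibitem{BNW} N.~Buchbinder, J.~Naor and D.~Wajc. Chasing submodular objectives, and submodular maximization via cutting planes. arXiv:2511.13605, 2025.
\bibitem{CCPV} G.~Calinescu, C.~Chekuri, M.~P\'al and J.~Vondr\'ak. Maximizing a monotone submodular function subject to a matroid constraint. \emph{SIAM Journal on Computing} 40(6):1740--1766, 2011.
\bibitem{DX} S.~Dughmi and H.~Xu. Algorithmic persuasion with no externalities. EC, 2017.
\bibitem{GKR} N.~Garg, G.~Konjevod and R.~Ravi. A polylogarithmic approximation algorithm for the group Steiner tree problem. \emph{Journal of Algorithms} 37(1):66--84, 2000.
\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
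\bibitem{HQY} N.~Haghtalab, M.~Qiao and K.~Yang. Leakage-robust Bayesian persuasion. EC, 2025.
\bibitem{HK} E.~Halperin and R.~Krauthgamer. Polylogarithmic inapproximability. STOC, 2003.
\bibitem{KG} E.~Kamenica and M.~Gentzkow. Bayesian persuasion. \emph{American Economic Review} 101(6):2590--2615, 2011.
\bibitem{MSV} V.~Mirrokni, M.~Schapira and J.~Vondr\'ak. Tight information-theoretic lower bounds for welfare maximization in combinatorial auctions. EC, 2008.
\bibitem{RZ} L.~Rohwedder and R.~Zenklusen. Strong and compact policies for submodular Markov decision processes via LP-based submodular orienteering. arXiv:2609.15539, 2026.
\bibitem{V} J.~Vondr\'ak. Symmetry and approximability of submodular maximization problems. \emph{SIAM Journal on Computing} 42(1):265--304, 2013.
\bibitem{Z} K.~Zabarnyi. Designing information in a forest: Algorithmic aspects. arXiv:2611.16327, 2026.
\bibitem{Zi} M.~Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.
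\bibitem{Zu} D.~Zuckerman. Linear degree extractors and the inapproximability of max clique and chromatic number. \emph{Theory of Computing} 3:103--128, 2007.
\end{thebibliography}

\appendix
\section{Proof of Lemma~\ref{lem:price}}\label{app:price}

\begin{proof}
Let $k=1000$, $\rho=1+1/k$ and $\kappa=\rho^{k+1}<2.72$. Let $Z$ be the polytope of vectors in $[0,1]^{D_a}$ that do not increase from a parent to a child. Its volume is at least $1/|D_a|!$, and it contains the indicator $\mathbf 1_B$ of every block $B$ with top $a$.

\paragraph{Step 1: Rounding a point.} Fix $s\in Z$. For each integer $i$, let $H_i=\{j:s_j>\rho^{-i}\}$, which is empty for $i\le0$. For $i\ge1$, let $\mathcal K_i$ be the set of connected components of $H_i\setminus H_{i-k}$. Each component $K$ equals $H_i\cap D_{\tp(K)}$, and the tops are pairwise incomparable. So they define a candidate with profit $\varphi_i-\pi(H_i)$, where $\varphi_i=\sum_{K\in\mathcal K_i}\varphi(K)$. Let $P(s)$ be the best profit among these candidates and the empty one. Only the at most $kn$ indices with $\mathcal K_i\ne\emptyset$ need to be checked.

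The weights $p_i=\rho^{-i}-\rho^{-i-1}$, for $i\ge1$, sum to less than $1$. They also satisfy $\sum_{i:j\in H_i}p_i\le s_j$. Hence
\[
P(s)\ge\sum_{i\ge1}p_i\varphi_i-\pi\cdot s.
\]

\paragraph{Step 2: A linear bound.} Define
\[
\lambda_s(z)=\frac1\kappa\Biggl(\frac1k\sum_{i\ge1}\sum_{K\in\mathcal K_i}z_{\tp(K)}\,\varphi(K)+\sum_{j:s_j=0}z_j\,\varphi(\{j\})\Biggr)-\pi\cdot z.
\]
For $K\in\mathcal K_i$, we have $s_{\tp(K)}\le\rho^{k-i}=k\kappa p_i$. So $\lambda_s(s)\le P(s)$.

Let $B$ be a block with top $a$, and fix a residue class modulo $k$. The members of $\mathcal K_i$ for $i$ in this class, together with the singletons $\{j\}$ with $s_j=0$, partition $D_a$. If a part meets $B$, then its top is in $B$. Apply monotonicity and subadditivity, and average over the $k$ classes. This gives $\lambda_s(\mathbf 1_B)\ge\varphi(B)/\kappa-\pi(B)$.

\paragraph{Step 3: The ellipsoid method.} The empty candidate handles every $B$ with $\varphi(B)=0$, so assume that $\varphi$ is not identically zero. Let $\varphi_{\min}$ be the least positive value of a singleton. Every positive value of $\varphi$ is at least $\varphi_{\min}$. Put
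\[
\eta=\Bigl(\frac1\kappa-\frac1{2.72}\Bigr)\varphi_{\min},\qquad M=\sum_{j\in D_a}\bigl(\varphi(\{j\})+\pi_j\bigr),\qquad\beta=\frac\eta{2M}.
\]
By subadditivity, $|\lambda_s|\le M$ on $Z$.

Run the central-cut ellipsoid method~\cite{GLS}, starting from a ball that contains $Z$. If the center $s$ is outside $Z$, cut with a violated constraint. Otherwise, record the candidate that attains $P(s)$ and keep the half-space $\lambda_s(z)\ge\lambda_s(s)$. Stop if $\lambda_s$ is identically zero or if the volume falls below $\beta^{|D_a|}/|D_a|!$. This takes polynomial time. Return the best candidate among the recorded ones and the empty one.

Suppose that its profit is less than $\varphi(B)/2.72-\pi(B)$ for some $B$. Then $\varphi(B)>0$, and Step~2 gives $\lambda_s(\mathbf 1_B)>\lambda_s(s)+\eta$ at every center $s\in Z$. So no $\lambda_s$ is identically zero, and no cut removes a point of $(1-\beta)\mathbf 1_B+\beta Z$. This set has volume at least $\beta^{|D_a|}/|D_a|!$, which contradicts the stopping rule.
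\end{proof}

\section{Proof of Theorem~\ref{thm:states}}\label{app:states}

\begin{proof}[Proof of part (a)]
For each ordered pair of distinct states $(\omega,\omega')$, define a binary instance in which $\omega$ plays state $0$ and $\omega'$ plays state $1$. Its thresholds are
\[
\theta_j^{\omega,\omega'}=\frac{\mu_\omega|v_j(\omega)|}{\mu_{\omega'}v_j(\omega')}\quad\text{if }v_j(\omega)<0<v_j(\omega'),
\]
and $\infty$ otherwise. Let $V_0^*(\omega,\omega')$ be its state-$0$ optimum.

Fix an optimal $d$-state scheme and a state $\omega$. Under $P_\omega$, define
\[
s_j^{\omega'}=\frac{P_{\omega'}(\sigma_j)}{\theta_j^{\omega,\omega'}P_\omega(\sigma_j)},\qquad X^{\omega'}(x)=\{j:s_j^{\omega'}\ge x\}\quad(0<x\le1).
\]
Consider the binary scheme that follows $P_{\omega'}$ in state $1$, and in state $0$ follows $P_\omega$ with probability $x$ and otherwise reveals the state. It shows that $x\,\E_\omega u(X^{\omega'}(x))\le V_0^*(\omega,\omega')$.

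Let $S^-=\{j\in S:v_j(\omega)<0\}$. For $j\in S^-$, the adoption rule gives $\sum_{\omega'\ne\omega}s_j^{\omega'}\ge1$. Hence
\[
\sum_{\omega'\ne\omega}\int_{1/(2d)}^1\I_{j\in X^{\omega'}(x)}\,dx\ge\sum_{\omega'\ne\omega}\min\{1,s_j^{\omega'}\}-\frac12\ge\frac12.
\]
By fractional subadditivity, $\E_\omega u(S^-)\le2\ln(2d)\sum_{\omega'\ne\omega}V_0^*(\omega,\omega')$. The members of $S\setminus S^-$ adopt when $\omega$ is revealed. So if $V_{\rm full}$ is the value of full revelation, then
\[
V^*\le V_{\rm full}+2\ln(2d)\sum_{\omega\ne\omega'}\mu_\omega V_0^*(\omega,\omega').
\]
Now announce a uniformly random one of the $2(d-1)$ ordered pairs that contain the true state, and run the scheme of Proposition~\ref{pro:zero} for that pair. The announcement preserves the prior odds within the pair. So whoever adopts in state $0$ of the binary instance also adopts here. The value $V_{\rm pair}$ of this scheme is at least $\sum_{\omega\ne\omega'}\mu_\omega V_0^*(\omega,\omega')/(38(d-1))$. Thus $V^*\le V_{\rm full}+76(d-1)\ln(2d)\,V_{\rm pair}$. A public lottery between the two schemes, with probabilities proportional to these coefficients, proves the claim.
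\end{proof}

\begin{proof}[Proof of part (b)]
Take a graph with $d$ vertices and independence number $\alpha$. For every fixed $\eps'>0$, approximating $\alpha$ within $d^{1-\eps'}$ is NP-hard~\cite{Zu}. Let the states be the vertices, with a uniform prior. The chain consists of $T=d^4$ consecutive segments, each with one receiver for every vertex $x$. That receiver has gain $\I_{\omega=x}-\I_{\omega\text{ is adjacent to }x}-1/d$.

Announcing whether the state lies in a fixed maximum independent set shows that $V^*\ge T\alpha^2/d$.

Conversely, under any scheme, the posterior vectors form a martingale from the bottom of the chain to the top. The expected sum of its squared Euclidean increments is at most $1$. Call a segment \emph{bad} if its receivers for two adjacent vertices $x$ and $y$ both adopt. Their posteriors then satisfy $p(x)-p(y)\ge1/d$ and $p'(y)-p'(x)\ge1/d$, so $\|p-p'\|^2\ge2/d^2$. By Cauchy--Schwarz, the squared increments within a bad segment sum to at least $2/d^3$. So the expected number of bad segments is at most $d^3/2$. Every other segment has at most $\alpha$ adopters, and hence $V^*\le T\alpha+d^4/2\le2T\alpha$.

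Given an estimate $\hat V\in[V^*/d^{1-\eps},V^*]$, let $\hat\alpha=\max\{1,\hat V/(2T)\}$. Then $\hat\alpha\le\alpha$, and
\[
\alpha/\hat\alpha\le\min\{\alpha,\;2d^{2-\eps}/\alpha\}\le\sqrt2\,d^{1-\eps/2}.
\]
For large $d$ this is at most $d^{1-\eps/3}$, which completes the reduction.
\end{proof}

\end{document}
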